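\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Competitive Ratio of Random-Fit in Green Data Centers:\\ A Counterexample and Two Short Repairs for Unit Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Wang, Zhang and Li that the algorithm Random-Fit has an explicit competitive ratio $c\le 1.25$ for identical jobs in a green data center. The theorem is false, so it has no proof at full strength: three jobs refute it at all prices. We prove two replacements for unit-length jobs that each draw on one type of energy. First, we determine the exact ratio of Random-Fit. With the published probabilities it is at least $1+c$, with equality for a suitable choice of one unspecified probability. Second, if only two energy prices occur, both known in advance, and an admitted job need not be given its time slot on arrival, then a different algorithm attains the claimed formula and is optimal. We also show that, for some prices, no online algorithm attains $c$ even on unit jobs.
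\end{abstract}

\section{Introduction}

A \emph{green data center} runs on free renewable energy when it can, and buys ``brown'' energy from the grid otherwise. Grid power is more expensive at on-peak than at off-peak hours. Postponing a job may thus lower the electricity bill, but it may also use up capacity that a later job needs.

Wang, Zhang and Li~\cite{WZL} proposed to settle this conflict with a coin. Their algorithm \emph{Random-Fit} gives an arriving job either its earliest available slots (\emph{First-Fit}) or its cheapest ones (\emph{Best-Fit}). Let $0<v_{on}<v_{off}<v_g=1$ be the net profits of a job run on on-peak, off-peak and green energy, and put
\[
f(z):=1+z-z^2,\qquad x:=\frac{v_{on}}{v_{off}},\qquad y:=\frac{v_{off}}{v_g},\qquad c:=\max\{f(x),f(y)\}\le\frac54 .
\]
Their main theorem~\cite[Theorem 1]{WZL} states that Random-Fit has competitive ratio $c$ against an oblivious adversary whenever all jobs have the same processing time and node requirement.

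We cannot give a simpler proof of this statement, because it is false (Theorem~\ref{thm:false}). Changing the algorithm does not save it (Appendix~\ref{app}). We therefore address two questions: \emph{What does Random-Fit guarantee, and when can the ratio $c$ be achieved?} Theorem~\ref{thm:exact} answers the first exactly for the \emph{unit instances} defined below, and Theorem~\ref{thm:long} answers it within a constant factor for longer non-preemptive jobs. Theorem~\ref{thm:two} recovers the formula $f$ on unit instances with two known prices, by an algorithm that decides admission on arrival and fixes execution times later. All proofs are self-contained.

\subsection{Problem formulation}

\paragraph*{Machines and jobs}
Time is slotted and there are $M$ nodes. Every job needs $q\le M$ nodes for $\ell$ consecutive slots, so a schedule is feasible when at most $m:=\lfloor M/q\rfloor$ jobs run in each slot. A job $(r,d)$ is revealed at the start of slot $r$. It pays revenue $1$ if it is run within its \emph{window}, the slots $r,\dots,d$.

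\paragraph*{Time-sensitive costs}
The input specifies the green supply of each slot and whether the slot is on-peak or off-peak. Windows and tariff periods may have any length. Green energy cannot be stored. A scheduler knows the energy data in the windows of the released jobs, as Best-Fit requires. Our lower bounds hold even if it knows all the energy data in advance.

\paragraph*{Objective}
We maximize net profit, the revenue minus the cost of brown energy. A schedule that completes $n$ jobs earns between $nv_{on}$ and $n$.

\paragraph*{Unit instances}
In a \emph{unit instance}, $\ell=1$ and the green supply of each slot powers a whole number of jobs. We divide each slot into $m$ \emph{cells}, each able to hold one job. The cells covered by green energy have \emph{value} $v_g$, and the others have value $v_{on}$ or $v_{off}$ according to the tariff. To \emph{place} a set of jobs is to give them distinct cells in their windows. The net profit is the total value of the occupied cells if each slot's most valuable cells are used first, and is at least that total otherwise.

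\subsection{Related work}

The closest work is~\cite{WZL} and its sequel~\cite{WZYL}, which restates the claim as its Theorem~3. We know of no earlier correction. The function $f$, and the two-slot inputs from which it arises, are due to~\cite{WZL}.

With a single energy price, the problem is throughput maximization for equal-length jobs, where obstacles to a ratio of $1.25$ were already known. Goldman, Parwatikar and Suri~\cite{GPS} proved a randomized lower bound of $4/3$, which we reproduce in the appendix. For unit jobs whose slots must be fixed on arrival, Ebenlendr and Sgall~\cite{ES} proved a lower bound that tends to $e/(e-1)$ for many machines. If slots may be fixed later, earliest-deadline-first is optimal for unit jobs. Our Lemma~\ref{lem} is this classical fact with an admission test; see Abels \emph{et al.}~\cite{AAB} for such a version.

Unit instances are a special case of vertex-weighted online matching, for which Aggarwal \emph{et al.}~\cite{AGKM} achieve ratio $e/(e-1)$. Feng \emph{et al.}~\cite{FTWW} study unweighted online matching with interval neighborhoods. The upper bound in our Theorem~\ref{thm:exact} adapts the standard proof that greedy matching is $2$-competitive.

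In packet scheduling, values belong to jobs rather than to slots. For two packet values, D\"urr and Kamali~\cite{DK} obtain the optimal ratio by tossing one coin between two deterministic policies and counting the packets of each value. Theorem~\ref{thm:two} follows the same plan, with policies and counts suited to slot values.

\section{Algorithms}

We first analyze Random-Fit and then present its replacement. The name of an algorithm also denotes its net profit, and $OPT$ is the offline optimum.

\begin{definition}[Competitive ratio]
An online algorithm $ON$ is $k$-competitive against an oblivious adversary if there is a constant $\delta$ such that $OPT\le k\cdot E[ON]+\delta$ on every fixed input. Its competitive ratio is the infimum of such $k$.
\end{definition}

\subsection{Competitive analysis of Random-Fit}

Random-Fit reserves slots irrevocably when a job arrives, and rejects the job only if its window has no room. It uses First-Fit if there is enough green energy for the job. Otherwise, a fresh coin selects First-Fit or Best-Fit.

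\begin{theorem}\label{thm:false}
For all prices and all coin probabilities, Random-Fit has competitive ratio at least $3/2$, even on unit instances. Hence \cite[Theorem 1]{WZL} is false.
\end{theorem}

\begin{proof}
Take $m=1$, three green slots, and the jobs $(1,3)$, $(1,3)$, $(2,2)$. No coin is tossed. The first two jobs receive slots $1$ and $2$, and the third is rejected. $OPT$ runs the three jobs in slots $1$, $3$ and $2$. Repeating this input in $n$ disjoint periods gives profits $2n$ and $3n$, so the constant $\delta$ does not help.
\end{proof}

The argument in~\cite{WZL} examines one or two jobs in two vacant neighboring slots. It does not cover the situation above, in which several earlier jobs together block a later one.

To find the true ratio on unit instances, consider an arriving job whose window has a free cell. First-Fit offers the best free cell of the earliest slot with room; call its value $u$. Best-Fit offers the most valuable free cell, with ties going to the earliest; call its value $w$. If $u=w$, and in particular if $u$ is green, the two offers agree. If $u<w$, Random-Fit takes the first offer with some probability $p(u,w)$. Define
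\[
\kappa:=\max_{u<w}\ \frac{w}{p(u,w)\,u+(1-p(u,w))\,w},\qquad u,w\in\{v_{on},v_{off},v_g\}.
\]

\begin{theorem}\label{thm:exact}
On unit instances, Random-Fit (RF) with probabilities $p(u,w)$ has competitive ratio exactly $1+\kappa$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $w_j$ be the largest value of a free cell in the window of job $j$ when it arrives, or $0$ if there is none. Given the past, RF earns at least $w_j/\kappa$ from $j$ in expectation. Now consider the cells used by $OPT$. Those that RF also uses have total value at most $RF$. Any other one stays free throughout the run of RF, so its value is at most $w_j$, where $j$ is the job that $OPT$ puts there. Therefore
\[
OPT\le E[RF]+\sum_j E[w_j]\le(1+\kappa)\,E[RF].
\]

\emph{Lower bound.} Let $(u,w)$ attain $\kappa$, and put $p=p(u,w)$ and $s=\lfloor pn\rfloor$. Take $m=1$. Give value $u$ to slots $1,\dots,s$ and value $w$ to slots $s+1,\dots,2n$. The first $n$ slots have total value $W=nw/\kappa+O(1)$. Release $n$ jobs $(1,2n)$, and one job $(t,t)$ for each $t=2,\dots,n$. Running the jobs $(1,2n)$ in the last $n$ slots shows that $OPT\ge W-1+nw$.

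Toss the coins of the first $n$ jobs in advance, and let $X\sim\mathrm{Bin}(n,p)$ count those that select First-Fit. RF puts $\min\{X,s\}$ of these jobs in slots of value $u$, and the rest in the earliest slots of value $w$. It thus uses only $\max\{s-X,0\}\le|X-pn|$ slots after slot $n$. Since $X$ has variance at most $n$, we get $E[RF]\le W+\sqrt n$. Finally, $(W-1+nw-\delta)/(W+\sqrt n)\to1+\kappa$ as $n\to\infty$.
\end{proof}

The published probabilities are $p(v_{on},v_{off})=x/f(x)$ and $p(v_{off},v_g)=y/f(y)$.\footnote{The second denominator is misprinted as $1-y-y^2$ in~\cite{WZL} and corrected in~\cite{WZYL}. Other readings of the algorithm do not help. If green energy anywhere in the window triggers First-Fit, then $p(\cdot,v_g)=1$, which cannot decrease $\kappa$. If the probability is selected by the tariff at the arrival time, the lower bound $1+c$ still holds, because our input tosses all its coins in slot $1$.} The pair $(v_{on},v_g)$ is not treated in~\cite{WZL}.

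\begin{corollary}
On unit instances, Random-Fit with the published probabilities has ratio at least $1+c>2$. The ratio equals $1+c$ if $p(v_{on},v_g)=0$. Best-Fit has ratio exactly $2$, and is thus strictly better in the worst case.
\end{corollary}

\begin{proof}
If $z=u/w$ and $p=z/f(z)$, then $pz+1-p=1/f(z)$. The two published pairs therefore contribute $f(x)$ and $f(y)$ to the maximum defining $\kappa$. A pair with $p=0$ contributes $1$, and Best-Fit is the case $p\equiv0$.
\end{proof}

The proof in~\cite{WZL} also asserts that the common processing time does not affect the ratio. In fact, for longer jobs the ratio has no bound independent of the prices.

\begin{theorem}\label{thm:long}
For identical non-preemptive jobs of length $\ell\ge2$ and any coin probabilities, the competitive ratio of Random-Fit lies between $1/(2v_{on})$ and $3/v_{on}$.
\end{theorem}

\begin{proof}
Take $m=1$, and let $\ell$ on-peak slots without green energy be followed by $\ell-1$ green slots. Release $(1,\ell)$ and $(\ell,2\ell-1)$. RF accepts only the first job and earns $v_{on}$, while the second is worth at least $(\ell-1)/\ell\ge1/2$. Repetition gives the lower bound.

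For the upper bound, suppose that RF completes $n$ jobs. If RF rejects a job that $OPT$ runs, then the job's interval in $OPT$ contains a slot in which RF runs $m$ jobs. Each interval of RF meets at most $2m$ intervals of $OPT$, since each of those contains its first or last slot. Counting the intersecting pairs shows that there are at most $2n$ such rejected jobs. Hence $OPT\le3n\le3\,RF/v_{on}$.
\end{proof}

\subsection{A randomized algorithm Random-Admit}

We now consider unit instances whose cells take only two values, known in advance. Examples are a two-rate tariff without green energy, and a single brown rate with a varying green supply. Rescale so that \emph{high} cells have value $1$ and \emph{low} cells have value $z\in(0,1)$.

We toss only one coin, and we admit jobs without fixing their slots. For a set $C$ of cells, the online procedure $\mathrm{Admit}(C)$ has two rules.
\begin{enumerate}
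\item Accept an offered job if it can be placed in $C$ together with all jobs accepted before. This test is hypothetical and ignores what has already been executed.
\item Go through the cells of $C$ in time order. In each, run a waiting accepted job of earliest deadline, if there is one.
\end{enumerate}
The jobs released in a slot are tested before that slot's cells are filled.

\begin{algorithm}[h]
\caption{Random-Admit (RA)}
\begin{algorithmic}[1]
\STATE Before the first arrival, toss a coin that shows heads with probability $z/f(z)$.
\IF{the coin shows heads}
\STATE offer every job to Admit(all cells);
\ELSE
\STATE offer every job to Admit(high cells), and pass each rejected job at once to Admit(low cells).
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
On unit instances with two known cell values of ratio $z\in(0,1)$, with any windows and any number of nodes, $OPT\le f(z)\,E[RA]$. No online algorithm has competitive ratio below $f(z)$ on these instances.
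\end{theorem}

The proof uses one standard fact.

\begin{lemma}\label{lem}
$\mathrm{Admit}(C)$ completes every job that it accepts, and no larger set of offered jobs can be placed in $C$.
\end{lemma}

\begin{proof}
The final accepted set $S$ can be placed in $C$. If a larger set could, an augmenting path in the job--cell graph would give a placement of $S\cup\{j\}$ for some rejected job $j$. But then $j$ would have passed its test.

Next, choose a placement of $S$ that agrees with the execution on a longest initial segment of cells. Suppose that they first differ at cell $e$. Some job is waiting at $e$, as otherwise both would leave $e$ empty. The procedure picks a waiting job $j$ of earliest deadline, which the placement puts in a later cell $e'$. Exchange the contents of $e$ and $e'$ in the placement. This is feasible, because the job in $e$, if any, is also waiting and so has a deadline no earlier than that of $j$. The agreement becomes longer, a contradiction.
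\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $N$, $H$ and $L$ be the largest numbers of jobs that can be placed in all cells, in the high cells and in the low cells. Then $OPT\le zN+(1-z)H$.

On heads, RA completes $N$ jobs, at most $L$ of them in low cells. Its profit is
\[
A\ge N-(1-z)L .
\]
On tails, it completes $H$ jobs in high cells. Deleting these jobs from a largest placement in the low cells leaves at least $L-H$ jobs, all of which are offered to Admit(low cells). Its profit is
\[
B\ge H+z\max\{L-H,0\}\ge H+\frac{z}{1+z}(L-H).
\]
When we average the two bounds, $L$ cancels:
\[
f(z)\,E[RA]=zA+(1-z^2)B\ge zN+(1-z)H\ge OPT .
\]
The matching lower bound is Theorem~\ref{thm:lower}(a) in the appendix.
\end{proof}

Taking $z=x$ and $z=y$ gives the constant of~\cite{WZL} for the two pairs of prices considered there.

\begin{corollary}
Consider unit instances whose cell values all lie in $\{v_{on},v_{off}\}$ or all lie in $\{v_{off},v_g\}$. If the scheduler is told which case holds and need not fix slots on arrival, the best possible competitive ratio is exactly $c$.
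\end{corollary}

\section{Performance Evaluation}

We run no simulations, but evaluate the bounds at the prices used in~\cite{WZL}. A node draws $140$W and earns \$0.022 per hour, and brown energy costs \$0.13 or \$0.08 per kWh. Thus $v_{on}=19/110$, $v_{off}=27/55$ and $c\approx1.2499$. The ratios below are worst cases, so they do not conflict with the averages measured in~\cite{WZL}.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
algorithm & cell values (unit instances) & competitive ratio\\ \hline\hline
Random-Fit (published probabilities, $p(v_{on},v_g)=0$) & all three & $\approx2.2499$\\ \hline
Best-Fit & all three & $2$\\ \hline
Random-Admit & $v_{on},v_{off}$ & $\approx1.2281$\\ \hline
Random-Admit & $v_{off},v_g$ & $\approx1.2499$\\ \hline
\end{tabular}
\end{center}

\section{Conclusions}

Random-Fit is not $c$-competitive. On unit instances its ratio is $1+\kappa$, where $\kappa$ pays for choosing a less valuable cell and $1$ pays for blocking later jobs. With two known prices and execution times fixed later, the formula $1+z-z^2$ is the optimal ratio on unit instances and follows from three counting inequalities. The appendix shows that the bound $1.25$ fails if either the restriction to two prices or the restriction to unit length is dropped. We have not determined the optimal ratio for unit instances with three prices.

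\appendix
\section{Lower Bounds for All Online Algorithms}\label{app}

Part (a) below uses the two-slot inputs of~\cite{WZL}, part (b) extends them to three slots, and part (c) is the bound of~\cite{GPS}.

\begin{theorem}\label{thm:lower}
Every randomized online algorithm, even one that makes no commitment on arrival, has competitive ratio at least
\begin{enumerate}
\item[(a)] $f(z)$ on unit instances with two cell values of ratio $z$;
\item[(b)] $69/55>5/4$ on unit instances with $(v_{on},v_{off},v_g)=(2/5,\,1/2,\,1)$;
\item[(c)] $4/3$ for non-preemptive jobs of length $2$, even if all energy is green.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Yao's averaging argument~\cite{Yao}, with $m=1$. For a random input, we bound the expected profit of every deterministic algorithm. Averaging over coin tosses extends the bound to randomized algorithms. Independent repetitions in disjoint periods eliminate $\delta$.

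(a) Two slots have values $z$ and $1$. Release $(1,2)$, and with probability $1-z$ also $(2,2)$. An algorithm that uses slot $1$ expects at most $z+(1-z)=1$, and one that does not earns at most $1$. However, $E[OPT]=1+(1-z)z=f(z)$.

(b) Three slots have values $2/5$, $1/2$ and $1$. Release $(1,3)$. With probability $1/5$ add both $(2,2)$ and $(3,3)$, with probability $2/5$ add only $(3,3)$, and with probability $2/5$ add nothing. The slots requested by the added jobs have expected total value $\frac15\cdot\frac32+\frac25=\frac7{10}$. Any further profit comes from running $(1,3)$ in an unrequested slot. Running it in slot $1$ adds $\frac25$. An algorithm that waits gains nothing further if $(2,2)$ arrives, and cannot distinguish the other two cases at time $2$. Choosing slot $2$ then adds $\frac45\cdot\frac12=\frac25$ to its expected profit, and choosing slot $3$ adds $\frac25\cdot1$. So it expects at most $\frac{11}{10}$, while
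\[
E[OPT]=\frac15\cdot\frac{19}{10}+\frac25\cdot\frac32+\frac25\cdot1=\frac{69}{50}.
\]

(c) Release $(1,5)$, followed by either $(2,3)$ or $(3,4)$, each with probability $1/2$. In both cases $OPT=2$. If the algorithm starts the first job at time $1$, that job conflicts with $(2,3)$. Any later start conflicts with $(3,4)$. So the algorithm completes at most $3/2$ jobs in expectation.
\end{proof}

\end{document}
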